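# ONLY THE NORM SURVIVES: THE RESIDUAL SYMMETRY OF EXACT SCORE-BASED ENCODERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A probability-flow encoder with an exact score is unique once its forward diffusion is fixed, whereas Gaussianising encoders in general differ by arbitrary Gaussian-preserving maps. We ask how much of the latent code is determined when the diffusion is fixed until the data are almost pure noise, and only its later noise covariance is left free. In dimension at least three, for every law of a bounded state plus Gaussian noise that is not centrally symmetric, the answer is exactly the norm. A single forward pass can approximate any rearrangement that preserves the Gaussian measure and the norm, and no other. The norm is protected by a dimension-free bound: changing the remaining schedule moves its square, on average, by at most four times the remaining mutual information. We also find the sharp amount of anisotropy required. If the signal amplitude is $\epsilon$ and the first non-Gaussian cumulant has order $n$, the ambiguity jumps from at most a rotation to an infinite-dimensional group at condition number $\epsilon^{-2n}$.

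## 1 Introduction

CADENCE (Anonymous, 2026) learns dynamics in the latent frame of a probability-flow ODE (PF-ODE). Its analysis gives two descriptions of that frame. Any two Gaussianising encoders differ by an element of the group $G$ of Gaussian-preserving diffeomorphisms (its Prop. 2). With an exact score and a fixed forward process, they coincide (its G3). The distinction matters because its training loss is not $G$-invariant.

We study the boundary between these descriptions. **Which elements of $G$ can separate two exact encoders whose forward processes agree until an arbitrarily late time?** One might expect only the identity, since all later marginals are arbitrarily close to the same Gaussian. Tab. 1 gives the answer.

| Condition number $\chi$ of the remaining noise | Ambiguity as $\epsilon\to0$ |
|---|---|
| $\chi\ll\epsilon^{-4}$ | none |
| $\epsilon^{-4}\ll\chi\ll\epsilon^{-6}$ | exactly the rotations |
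| $\chi\gg\epsilon^{-6}$, or unrestricted | exactly the automorphisms preserving the Gaussian and the norm |

Table 1: Theorem 2 for skewed data with non-identity covariance. The schedule is isotropic until the signal amplitude falls to $\epsilon$.

**Mechanism.** Suppose the remaining signal lies along one direction. Strong noise injected almost perpendicular to it turns that direction while destroying almost none of the signal. Dragging the direction around a loop restores the marginal but displaces individual points, and the displacements accumulate.

Our contributions:

1. **A stable quantity.** Mutual information controls the latent norm under every matrix schedule (Theorem 1).
2. **An exact classification.** The norm is the only invariant, apart from oddness for symmetric non-Gaussian data (Theorem 2). The construction never reverses time or removes noise.
3. **Sharp thresholds.** Matching bounds locate the condition numbers at which linear and nonlinear ambiguities appear (Theorem 2).

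## 2 Problem Formulation

**Assumption 1 (Noisy bounded data).** *The data law $\nu$ is that of $X_0=s+\xi\in\mathbb R^q$, where $|s|\le R$ and $\xi\sim\mathcal N(0,\Sigma)$ is independent of $s$, with $\Sigma\succ0$.*

Write $\gamma$ for the standard Gaussian law and its density. A *schedule* is a bounded, piecewise continuous path of symmetric matrices $B_t\succ0$ that equals $I$ for all large $t$. It defines the diffusion
$$dX_t=-\tfrac12B_tX_t\,dt+B_t^{1/2}dW_t .$$
For a contraction $M$, called the *state*, let $\rho_M$ be the density of $MX_0+\mathcal N(0,I-MM^\top)$, and put $f_M=\log(\rho_M/\gamma)$. Then $X_t\sim\rho_{M_t}$, and the state and the PF-ODE obey
$$\dot M=-\tfrac12BM,\quad M_0=I,\qquad \dot x=-\tfrac12B\nabla f_M(x). \tag{1}$$
The flow $\Phi_t$ of (1) transports $\nu$ to $\rho_{M_t}$ (Song et al., 2021). The *encoder* is $P_B=\lim_{t\to\infty}\Phi_t$, and $P$ denotes the standard encoder, with $B\equiv I$.

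Translating the data by a vector $b$ shifts trajectories by $M_tb\to0$, so we take $\nu$ centred. Matrix norms are Frobenius norms unless marked otherwise.

**Proposition 1 (Dependence on the state path).** *Let $L=\int\|\dot M\|\,dt$ be the length of a stretch of (1), started at any contraction. There is a constant $c=c(\nu)$ such that:*

*(i) The stretch moves $x$ by at most $(e^{cL}-1)(1+|x|)$.*

*(ii) Two paths $M,M'$ of length at most $L$ send $x$ to points at distance at most*
$$ce^{cL}(1+|x|)\Big(\|M_0-M_0'\|+\int\|\dot M-\dot M'\|\,dt\Big).$$

*(iii) A constant $B$ gives $L\le\sqrt q\,\|M_0\|$. A schedule with condition numbers at most $\chi$ gives $L\le\sqrt\chi\,\|M_0\|$.*

*Every $P_B$ is a diffeomorphism that transports $\nu$ to $\gamma$.*

All proofs are in App. A.

Let $\bar G$ be the group of invertible $\gamma$-preserving measurable maps, modulo null sets, with convergence in probability. It has the closed subgroups
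$$G_{\rm rad}=\{\varphi:|\varphi(z)|=|z|\},\qquad G_{\rm odd}=\{\varphi\in G_{\rm rad}:\varphi(-z)=-\varphi(z)\}.$$

**Definition 1 (Residual set).** *Fix a budget $\chi(\epsilon)\in[1,\infty]$. The set $Z_\chi$ consists of those $\varphi\in\bar G$ for which there are schedules $B^\epsilon$ such that:*

- *$B^\epsilon_t=I$ for $t\le T=2\log(1/\epsilon)$, so that $M_T=\epsilon I$;*
- *every $B^\epsilon_t$ has condition number at most $\chi(\epsilon)$;*
- *$P_{B^\epsilon}\to\varphi\circ P$ in $\nu$-probability as $\epsilon\to0$.*

The set $Z_\chi$ contains the identity, and a diagonal argument shows that it is closed.

## 3 Structural Bounds

Given $s$, the variable $X_t$ is Gaussian with covariance $C_t=I+M_t(\Sigma-I)M_t^\top$. Let $\Lambda_t=M_t^\top C_t^{-1}M_t$ be the signal-to-noise matrix, and write $\mathrm{MI}$ for mutual information in nats.

**Theorem 1 (Stability of the latent norm).** *If two schedules agree on $[0,T]$, with $T\ge0$, then*
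$$\mathbb E\,\Big|\,|P_BX_0|^2-|P_{B'}X_0|^2\Big|\le4\,\mathrm{MI}(s;X_T),\qquad \sup_x\Big|\,|P_Bx|^2-|P_{B'}x|^2\Big|\le R^2\operatorname{tr}\Lambda_T .$$

The case $T=0$ compares arbitrary schedules. For a mixture of $K$ Gaussians with common covariance, the first bound is at most $4\log K$, whatever the dimension and separation. The second shows that some elements of $G$ cannot even be approximated by maps $P_{B'}P_B^{-1}$.

Controlling the direction as well requires a bound on anisotropy. The next estimate adapts the argument of Otto & Villani (2000).

**Proposition 2 (Well-conditioned schedules).** *If $B$ has condition numbers at most $\chi$ on $[T,t]$, then*
$$\|\Phi_t-\Phi_T\|_{L^2(\nu)}^2\le2\chi\,\mathrm{KL}(\rho_{M_T}\|\gamma).$$
*If $\nu$ and $\gamma$ have equal moments below order $m$, then $\mathrm{KL}(\rho_M\|\gamma)=O(\|M\|^{2m})$ as $M\to0$.*

## 4 Schedule Design

**Ridge states.** Fix a unit vector $u$. For a unit vector $\ell$, the state $M=\lambda\ell u^\top$ has $f_M(x)=g_\lambda(\ell\cdot x)$. Here $e^{g_\lambda}$ is the density of $\lambda\,u\cdot X_0+\mathcal N(0,1-\lambda^2)$ relative to the standard normal. It is smooth in $(\lambda,y)$, and Mehler's formula gives its Taylor series in Hermite polynomials:
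$$e^{g_\lambda(y)}\sim\sum_{k\ge0}\frac{\lambda^k}{k!}\,\mathbb E[\mathrm{He}_k(u\cdot X_0)]\,\mathrm{He}_k(y). \tag{2}$$

**Dragging the ridge.** Let $\ell(t)$ be a piecewise smooth, unit-speed path on the unit sphere $\mathbb S$. For $\eta>0$ choose
$$B_t=\frac2\eta(\eta\ell-\dot\ell)(\eta\ell-\dot\ell)^\top+2\eta I. \tag{3}$$
Its condition number is $\eta^{-2}+2$, and $-\frac12B\ell=\dot\ell-2\eta\ell$. Hence (1) becomes, exactly,
$$M_t=\lambda_t\ell(t)u^\top,\qquad\lambda_t=\lambda e^{-2\eta t},\qquad\dot x=(\dot\ell-2\eta\ell)\,g'_{\lambda_t}(\ell\cdot x). \tag{4}$$

As $\eta\to0$, this tends to the reversible system $dx=g_\lambda'(\ell\cdot x)\,d\ell$. Along a great circle, $y=\ell\cdot x$ then obeys Newton's equation $\ddot y=-y+g_\lambda'(y)$. Thus a pure noising process produces Hamiltonian motion, with the negative log-density as its potential.

For a loop $\omega$ on $\mathbb S$, define
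$$V_\omega^m(x)=\oint_\omega\mathrm{He}_{m-1}(\ell\cdot x)\,d\ell .$$
We have $x\cdot V^m_\omega=0$ because the integrand is exact, and $\nabla\cdot V^m_\omega=0$ because $\ell\cdot d\ell=0$. The flow of $V^m_\omega$ therefore lies in $G_{\rm rad}$. Let $\Gamma_m$ be the group of finite products of these flows.

**Proposition 3 (Realisation).** *Suppose that either $m=2$ and $\operatorname{Cov}\nu\ne I$, or $m$ is the least order $\ge3$ at which $\nu$ has a nonzero cumulant. If $\chi\epsilon^{2m}\to\infty$, then $\overline{\Gamma_m}\subset Z_\chi$.*

For orthonormal $\ell,a,b$, put $J_{ab}(x)=(a\cdot x)b-(b\cdot x)a$. The *twist with profile $\theta$* rotates the $(a,b)$-plane by the angle $\theta(\ell\cdot x)$. It is the time-one map of $\theta(\ell\cdot x)J_{ab}$.

**Proposition 4 (Generation).** *Let $q,m\ge3$. The twists with profiles $\tau\mathrm{He}_{m-2}$, over all $\tau\in\mathbb R$ and all orthonormal triples, generate a dense subgroup of $G_{\rm rad}$ if $m$ is odd, and of $G_{\rm odd}$ if $m$ is even. The group $\Gamma_m$ has the same closure.*

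## 5 Identifiability Analysis

**Theorem 2 (Residual symmetry and its thresholds).** *Let $q\ge3$, and let $\nu$ be non-Gaussian and satisfy Assumption 1. Let $n$ be the least order $\ge3$ at which it has a nonzero cumulant.*

*(a) If $\chi\epsilon^{2n}\to0$, then $Z_\chi\subset SO(q)$. Within this regime:*

- *$Z_\chi=\{\mathrm{id}\}$ if $\operatorname{Cov}\nu=I$ or $\chi\epsilon^4\to0$;*
- *$Z_\chi=SO(q)$ if $\operatorname{Cov}\nu\neq I$ and $\chi\epsilon^4\to\infty$.*

*(b) If $\chi\epsilon^{2n}\to\infty$, then $G_{\rm odd}\subset Z_\chi\subset G_{\rm rad}$. Within this regime:*

- *$Z_\chi=G_{\rm odd}$ if $\nu$ is centrally symmetric;*
- *$Z_\chi=G_{\rm rad}$ if $n$ is odd.*

*(c) If $\nu$ is not centrally symmetric, then $Z_\infty=G_{\rm rad}$, whatever the parity of $n$.*

**Key mechanism (full steps in App. A.4–A.6).** After whitening, one loop displaces points by order $\epsilon^n$ and loses a fraction of order $\chi^{-1/2}$ of the signal. A finite displacement needs about $\epsilon^{-n}$ loops, which is affordable when $\chi\gg\epsilon^{-2n}$. Prop. 2 shows that no other design improves this order.

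**Corollary 1 (Erasing the direction).** *In regime (b), there are schedules satisfying the first two conditions of Definition 1 for which*
$$(PX_0,\;P_{B^\epsilon}X_0)\ \Rightarrow\ (r\Theta,\;r\Theta').$$
*Here $r$ is distributed as the norm of a standard Gaussian, $\Theta,\Theta'$ are uniform on $\mathbb S$, and all three are independent. For every subgroup law $\nu_k\ll\nu$, the encoded law converges weakly to the rotational average of $P_\#\nu_k$.*

For example, take an equal mixture of $\mathcal N(b,\Sigma)$ and $\mathcal N(-b,\Sigma)$, however well separated. Under these exact, bijective encoders, the Gaussian-kernel maximum mean discrepancy between the two encoded components tends to zero. Their total variation distance is unchanged.

## 6 Related Work

**Uniqueness of the encoder.** Song et al. (2021) observe that the data and the forward SDE determine the encoding. Scalar schedules are equivalent under changes of time and scale (Karras et al., 2022). Anonymous (2026) identifies $G$ as an upper bound on the ambiguity when the forward process varies, but does not determine which elements occur. Its planar radial twists belong to $G_{\rm odd}$, so Theorem 2 realises all of them in the limit.

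**Heat-flow transport.** The inverse encoder is the map of Kim & Milman (2012). The closest earlier result we know is that of Tanana (2017), who shows that a Gaussian heat flow with noncommuting matrices differs from optimal transport. The discrepancy there is linear. Lavenant & Santambrogio (2022) disprove optimality for the isotropic flow. Chewi et al. (2025) study stability under changes of the data law, whereas we fix the data and vary the noise.

**Matrix schedules.** Sahoo et al. (2024) and Liu et al. (2026) learn anisotropic schedules. Pang et al. (2026) analyse sampling error for matrix-valued diffusions and note that noncommuting schedules are not scalar time changes. We know of no earlier classification of the encoders that such schedules produce.

**Borrowed ideas.** Dragging is analogous to the quantum Zeno effect (Aharonov & Vardi, 1980). Generation from one nonlinearity is reminiscent of Lloyd & Braunstein (1999). Theorem 1 uses a computation along trajectories related to the I-MMSE identity (Guo et al., 2005). Loop averaging and commutator formulas are standard in geometric control, and our final density step uses Brenier & Gangbo (2003).

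## 7 Discussion and Limitations

An exact score and an almost Gaussian marginal do not by themselves fix a latent frame. They fix its radii, and the directions are fixed only with a bound on anisotropy. The required bound is generous, so the results also certify the late-time stability of moderately conditioned schedules.

**Limitations.** The classification concerns exact scores and limits in probability, and it gives no approximation rates. Theorem 1 and Prop. 2 hold for $q=2$, but the classification does not cover that case. We do not describe the critical regimes, such as $\chi\asymp\epsilon^{-2n}$. For asymmetric laws with even $n$, we determine the unrestricted group and the threshold for nonlinearity, but not the budget at which non-odd maps first appear.

## A Proofs of Theoretical Results

### A.1 Proof of Proposition 1

The matrix $C=I-MM^\top+M\Sigma M^\top$ is uniformly positive definite on the compact convex set of contractions. Differentiating the Gaussian mixture $\rho_M$ gives
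$$\nabla f_M=(I-C^{-1})x+C^{-1}M\,\mathbb E[s\mid x],$$
$$\nabla^2f_M=I-C^{-1}+C^{-1}M\operatorname{Cov}(s\mid x)M^\top C^{-1}. \tag{5}$$
Both $I-C^{-1}=M(\Sigma-I)M^\top C^{-1}$ and $C^{-1}M=M-(I-C^{-1})M$ have $M$ as a left factor. Hence $\nabla f_M=Mh(M,x)$ with $h$ smooth. Since $s$ is bounded,
$$|h|+|D_Mh|\le c(1+|x|),\qquad |D_xh|\le c.$$
Equation (1) reads $\dot x=\dot M\,h(M,x)$, so Grönwall's inequality gives (i) and (ii).

For constant $B$, each row of $M$ in an eigenbasis of $B$ shrinks along a segment. This gives the first bound in (iii). In general,
$$\|BM\|\,\|M\|\le\sqrt\chi\operatorname{tr}(M^\top BM),$$
so $\|\dot M\|\le-\sqrt\chi\,\frac d{dt}\|M\|$. This gives the second.

The final isotropic stretch is a straight segment from $M$ to $0$. After reparametrisation, $P_B$ is thus a finite-time flow of a smooth, globally Lipschitz field. It ends at $\rho_0=\gamma$. □

### A.2 Proof of Theorem 1

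Set $\mathcal E_t(x)=-\log\rho_{M_t}(x)-\frac12\log\det(2\pi C_t)$. From $\dot C=B-\frac12(BC+CB)$ we obtain
$$\tfrac d{dt}\log\det C=-\operatorname{tr}B(I-C^{-1}),\qquad\dot\Lambda=-M^\top C^{-1}BC^{-1}M\preceq0 .$$
Along a trajectory, the derivative of $-\log\rho_{M_t}$ is the divergence of the velocity, namely $-\frac12\operatorname{tr}(B\nabla^2f_M)$. By (5),
$$\tfrac d{dt}\mathcal E_t(\Phi_tx)=\tfrac12\operatorname{tr}\big(\dot\Lambda_t\operatorname{Cov}(s\mid X_t=\Phi_tx)\big).$$
We have $0\preceq\operatorname{Cov}(s\mid X_t)\preceq R^2I$. As $t\to\infty$, $\Lambda_t\to0$ and $\mathcal E_t(\Phi_tx)\to\frac12|P_Bx|^2$. Integrating,
$$0\le\Delta_B(x):=\mathcal E_T(\Phi_Tx)-\tfrac12|P_Bx|^2\le\tfrac12R^2\operatorname{tr}\Lambda_T .$$

Since $\mathbb E|P_BX_0|^2=q$, the mean of $\Delta_B(X_0)$ is the differential entropy of $X_T$ minus $\frac12\log\det(2\pi eC_T)$. This difference is $\mathrm{MI}(s;X_T)$.

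If $B$ and $B'$ agree up to $T$, then $|P_Bx|^2-|P_{B'}x|^2=2(\Delta_{B'}(x)-\Delta_B(x))$. Both bounds follow. □

### A.3 Proof of Proposition 2, and Whitening

Let $H=\mathrm{KL}(\rho_{M_t}\|\gamma)$, so that $-\dot H=\frac12\mathbb E[\nabla f^\top B\nabla f]$. Let $b_-\le b_+$ be the extreme eigenvalues of $B$. Then
$$\mathbb E|\dot x|^2\le\tfrac12b_+(-\dot H),\qquad H\le\tfrac12\mathbb E|\nabla f|^2\le(-\dot H)/b_-,$$
where the second chain uses the Gaussian logarithmic Sobolev inequality. Thus $\|\dot x\|_{L^2}\le-\sqrt{2\chi}\,\frac d{dt}\sqrt H$. Integration proves the first claim.

For small fixed $\epsilon_0$, the function $\rho_{\epsilon_0I}/\gamma-1$ lies in $L^2(\gamma)$ and has no Hermite component of degree below $m$. The Mehler operator of the contraction $M/\epsilon_0$ maps it to $\rho_M/\gamma-1$. On degree $k$, this operator has norm at most $\|M/\epsilon_0\|_{\rm op}^k$. The inequality $\mathrm{KL}(\rho_M\|\gamma)\le\|\rho_M/\gamma-1\|^2_{L^2(\gamma)}$ proves the second claim. □

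**Lemma 1 (Whitening).** *Start a diffusion from a centred law with covariance $S_0$, where $\|S_0-I\|_{\rm op}\le\delta<1$. On a finite interval, schedules $B$ for this law correspond to schedules $\tilde B$ for its image under $S_0^{-1/2}$. Their flows satisfy*
$$\Phi_t=A_t\tilde\Phi_tS_0^{-1/2},\qquad\|A_tA_t^\top-I\|_{\rm op}\le\delta,\qquad\det A_t>0.$$
*Their condition numbers differ by a factor of at most $(1+\delta)/(1-\delta)$.*

*Proof.* The covariance satisfies $\dot S=B-\frac12(BS+SB)$. Therefore $S_t-I=N_t(S_0-I)N_t^\top$ for a contraction $N_t$.

Given $B$, solve $\dot A=-\frac12B(I-S^{-1})A$ with $A_0=S_0^{1/2}$. Then $AA^\top=S$. By Itô's formula, $A_t^{-1}X_t$ follows the schedule $\tilde B=A^{-1}BA^{-\top}$. The same substitution converts one PF-ODE into the other.

Conversely, given $\tilde B$, solve $\dot A=-\frac12A\tilde B(A^\top A-I)$ from the same initial value, and set $B=A\tilde BA^\top$. The matrix $AA^\top$ satisfies the covariance equation, so it stays within $\delta$ of $I$. In particular $A$ exists and is invertible on the whole interval. □

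### A.4 Proof of Proposition 3

Since $Z_\chi$ is closed, it suffices to treat $\varphi\in\Gamma_m$. By lowering the budget we may assume that $\chi(\epsilon)$ is finite. Put $\eta=2\chi^{-1/2}$ and $\lambda=e^{-1/2}\epsilon$, so that $\eta=o(\lambda^m)$.

Choose $u$ outside a proper algebraic subset of $\mathbb S$, so that:

- if $m\ge3$, the $m$-th cumulant of $u\cdot X_0$ is nonzero;
- if $\operatorname{Cov}\nu\ne I$, the variance $v$ of $u\cdot X_0$ differs from $1$.

Steps 1 and 2 start from the ideal state $\lambda uu^\top$. All their error terms are locally uniform in $x$.

**Step 1 (Averaging).** Assume first that $m=2$ or $v=1$. By (2),
$$g_\lambda'=\kappa\lambda^m\mathrm{He}_{m-1}+O(\lambda^{m+1}),\qquad\kappa\ne0.$$
Join a loop $\omega$ to the current ridge direction by an out-and-back arc. This leaves $V^m_\omega$ unchanged. For any duration $O(\lambda^{-m})$ we have $\lambda_t=\lambda(1+o(1))$. By (4), each traversal is therefore
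$$x\mapsto x+\kappa\lambda^m\big(V_\omega^m(x)+o(1)\big),$$
uniformly over the traversals. Reversing the loop reverses the sign.

By convergence of Euler's method, $\lfloor|\tau|/(|\kappa|\lambda^m)\rfloor$ suitably oriented traversals converge to $\exp(\tau V_\omega^m)$. The convergence is uniform in the base point and in bounded $\tau$. Concatenating finitely many such blocks gives $\varphi+o(1)$.

A great circle in the $(a,b)$-plane has $V^2_\omega=\pi J_{ab}$. Hence $\Gamma_2=SO(q)$. Every rotation is a product of boundedly many coordinate-plane rotations, so for $m=2$ the convergence is uniform over $\varphi\in SO(q)$.

**Step 2 (Removing the covariance).** Now let $m\ge3$ and $v\ne1$. Whitening the ridge law gives the ridge law of the data $X_0/\sqrt v$, with amplitude
$$\tilde\lambda=\frac{\lambda\sqrt v}{\sqrt{1+\lambda^2(v-1)}}\asymp\lambda.$$
Step 1 applies to this law. Lemma 1, with $\delta=O(\lambda^2)$, converts the resulting schedule into one for the original ridge law. Its flow is $O_\epsilon\varphi+o(1)$ for some $O_\epsilon\in SO(q)$.

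States evolve by left multiplication, so the final state has the form $\lambda'\ell'u^\top$. The $m$-th cumulant tensor of a ridge law has norm proportional to the $m$-th power of its amplitude. In the whitened process this norm changes by a factor $1+o(1)$, and $A_t$ is within $o(1)$ of a rotation. Hence $\lambda'=\lambda(1+o(1))$.

Since $v\neq1$, Step 1 with order $2$ now implements $O_\epsilon^{-1}$. The total flow is $\varphi+o(1)$.

In both cases, for small $\epsilon$, the schedule has condition numbers at most $\chi$. Its norm is $O(\sqrt\chi)$, and its duration is $O(\lambda^{-m})=O(\sqrt\chi)$.

**Step 3 (Reaching the ridge).** From $M_T=\epsilon I$, run $B=uu^\top+\chi(I-uu^\top)$ for unit time. The state becomes $\lambda uu^\top+O(e^{-\chi/2})$. By Prop. 1(i, iii), points move by $O(\epsilon)(1+|x|)$.

Next run the schedule constructed above. The difference between the actual and ideal states solves the contracting equation $\dot N=-\frac12BN$. It therefore remains $O(e^{-\chi/2})$, and its total variation is $O(\chi e^{-\chi/2})$. Both state paths have length $O(\sqrt\chi)$ by Prop. 1(iii). By Prop. 1(ii), the flows differ by at most
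$$O\big(\chi\,e^{c'\sqrt\chi-\chi/2}\big)(1+|x|)\longrightarrow0 .$$

Finish with $B=I$, which again moves points by $O(\epsilon)(1+|x|)$. Since $\Phi_T\to P$, the complete encoder converges pointwise to $\varphi\circ P$. □

### A.5 Proof of Proposition 4

Let $\mathfrak s$ be the space of smooth fields with $x\cdot V=0=\nabla\cdot V$. For a closed subgroup $K\subset G_{\rm rad}$, let $\mathfrak k\subset\mathfrak s$ consist of the fields whose flows lie in $K$. The Trotter and commutator formulas show that $\mathfrak k$ is a Lie algebra.

It is also closed in $\mathfrak s$ under $L^1_{\rm loc}$ convergence. Indeed, the flows preserve volume and every centred ball $\mathbb B$, so Grönwall's inequality gives
$$\|\exp(tV')-\exp(tV)\|_{L^1(\mathbb B)}\le|t|\,e^{|t|\operatorname{Lip}(V|_{\mathbb B})}\|V'-V\|_{L^1(\mathbb B)} .$$

Take small loops around $\ell$ in the great two-sphere spanned by $\ell,a,b$. By Stokes' theorem, $V^m_\omega$ divided by the enclosed area tends to $(m-1)\mathrm{He}_{m-2}(\ell\cdot x)J_{ab}$. So $\overline{\Gamma_m}$ contains the stated twists. For even $m$, all the fields involved are odd.

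It remains to show that the closed group $K$ generated by these twists is all of $G_{\rm rad}$ or $G_{\rm odd}$, respectively.

**Step 1 (An algebra of multipliers).** Fix $\ell,a,b$ and work in their span, leaving the other coordinates unchanged. Write
$$y=\ell\cdot x,\qquad\zeta=a\cdot x+i\,b\cdot x=\sqrt\varrho\,e^{i\vartheta},\qquad D=\partial_y-2y\,\partial_\varrho .$$
Thus $D$ differentiates in $y$ at fixed radius. To a function $H$ associate the field $\nabla H\times x$. Up to sign, commutators correspond to the bracket
$$\{F,H\}=DF\,\partial_\vartheta H-\partial_\vartheta F\,DH .$$
A function $H$ independent of $\vartheta$ generates $(DH)\partial_\vartheta$.

Put $d=m-1\ge2$. The given twists correspond to the functions $\mathrm{He}_d(\ell'\cdot x)$ with $|\ell'|=1$. Powers of linear forms span the homogeneous polynomials, so these functions span the Hermite polynomials of degree $d$ in three variables. Let $\mathfrak l$ be the complex Lie algebra they generate. It contains
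$$\zeta^d,\qquad y\zeta^{d-1},\qquad(y^2-1)\zeta^{d-2},\qquad(\varrho-2d+2)\zeta^{d-2} \tag{6}$$
and their conjugates.

Let $\Omega\subset\mathbb R[y,\varrho]$ consist of the functions $DH$, for real $H\in\mathfrak l$ independent of $\vartheta$. Let $\mathcal A$ be the unital algebra generated by $\Omega$ under ordinary multiplication.

Suppose that $\alpha e^{ij\vartheta},\alpha'e^{ij\vartheta}\in\mathfrak l$, where $j\ge1$ and $\alpha,\alpha'$ are real functions of $(y,\varrho)$. Bracketing with a $\vartheta$-independent $H$ multiplies these by $ijDH$. Hence $F\alpha e^{ij\vartheta}\in\mathfrak l$ for all $F\in\mathcal A$. Its bracket with $\alpha'e^{-ij\vartheta}$ is $-ijD(F\alpha\alpha')$. Consequently
$$\mathcal LF:=D^2(F\alpha\alpha')\in\Omega\qquad(F\in\mathcal A). \tag{7}$$
The nonconstant polynomial $p=\mathrm{He}_{d-1}(y)$ belongs to $\Omega$, and
$$2p'^2\alpha\alpha'=\mathcal L(p^2)-2p\,\mathcal Lp+p^2\mathcal L1\in\mathcal A . \tag{8}$$

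**Step 2 (Recovering coordinates).** Let $\mathbb F$ be the fraction field of $\mathcal A$. Applying (8) to the first two entries of (6) shows that $k_1=y^2/\varrho\in\mathbb F$. If $d=2$, then $p=y$, so $y,\varrho\in\mathbb F$.

If $d\ge3$, the last two entries give $k_2=(y^2-1)/(\varrho-2d+2)\in\mathbb F$. Then
$$\varrho=\frac{1-(2d-2)k_2}{k_1-k_2}\in\mathbb F,\qquad y^2=k_1\varrho\in\mathbb F.$$
For odd $m$, the polynomial $p$ is odd, so also $y\in\mathbb F$. For even $m$, every element of $\mathfrak l$ is odd in $x$, so every element of $\mathcal A$ is even in $y$.

Set $\hat y=y$ for odd $m$ and $\hat y=y^2$ for even $m$. We have found $F_0,F_1,F_2\in\mathcal A$, with $F_0\not\equiv0$, such that $\hat y=F_1/F_0$ and $\varrho=F_2/F_0$.

**Step 3 (All polynomial twists).** The open set $U=\{F_0\neq0,\ y\ne0,\ \varrho>0\}$ has full measure in the half-plane. Let $w\in C_c^\infty(U)$, even in $y$ if $m$ is even. Write $w=\hat w(\hat y,\varrho)$ with $\hat w$ smooth. Then
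$$w=\beta(F_0)\,\hat w(F_1/F_0,F_2/F_0),$$
where $\beta$ is smooth, vanishes near $0$, and equals $1$ on $F_0(\operatorname{supp}w)$.

So $w$ is a smooth function of $F_0,F_1,F_2$, and hence a $C^2_{\rm loc}$ limit of elements of $\mathcal A$. Equation (7), applied to $\zeta^d$, yields $D^2(w\varrho^d)\,\partial_\vartheta\in\mathfrak k$.

Let $\theta(y)$ be a polynomial, even if $m$ is even. Let $\Xi$ be a second antiderivative, also even in that case. Take $w_j=\beta_j\Xi/\varrho^d$, with cutoffs $\beta_j\in C_c^\infty(U)$ that equal $1$ on an exhaustion of $U$ and are even when required. At every point of $U$, eventually $D^2(w_j\varrho^d)=\theta$. The corresponding rotations converge almost everywhere, for every flow time. Thus $\theta(\ell\cdot x)J_{ab}\in\mathfrak k$.

**Step 4 (All polynomial fields).** Return to $\mathbb R^q$. Let $\mathfrak s_k\subset\mathfrak s$ consist of the homogeneous polynomial fields of degree $k\ge1$. We claim that the fields $(\ell\cdot x)^{k-1}J_{ab}$ span $\mathfrak s_k$.

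Suppose $V\in\mathfrak s_k$ is orthogonal to all of them in the inner product $\langle V',V\rangle=\sum_iV_i'(\partial)V_i$. Then
$$(\partial_aV_b-\partial_bV_a)(\ell)=0$$
for every orthonormal triple. So $V$ defines a closed one-form on $\mathbb S$. Since $q\ge3$, it is a spherical gradient. It is also divergence-free, so it vanishes. This proves the claim.

Hence $\mathfrak k$ contains every $\mathfrak s_k$ if $m$ is odd, and every $\mathfrak s_k$ with odd $k$ if $m$ is even.

Polynomial divergence-free fields are $L^2$-dense among divergence-free fields on $\mathbb S$. To see this, approximate by polynomial fields, project onto the tangent space, and subtract $\nabla_{\mathbb S}\Delta_{\mathbb S}^{-1}\operatorname{div}_{\mathbb S}$. These projections preserve polynomials and parity.

Each parity component of an approximant is the restriction of some $V\in\mathfrak s_k$, and $|x|^{2j}V\in\mathfrak s_{k+2j}$. Weierstrass approximation in $|x|^2$ now gives
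$$\beta(|x|)\,V(x/|x|)\in\mathfrak k \tag{9}$$
for every $\beta\in C_c^\infty(0,\infty)$ and every smooth divergence-free $V$ on $\mathbb S$, odd if $m$ is even.

**Step 5 (From fields to automorphisms).** We use the following theorem of Brenier & Gangbo (2003). In dimension at least two, every volume-preserving measurable map of the unit cube is an $L^2$ limit of time-one maps of smooth, time-dependent, divergence-free fields compactly supported in the interior. Such flows are themselves limits of products of autonomous ones.

Spherical coordinates have a product density. They therefore identify $\mathbb S$, or a hemisphere, with an open cube by a measure-preserving diffeomorphism off a null set. So divergence-free flows generate a dense subgroup of the automorphisms of $\mathbb S$.

Likewise, the closed group generated by odd flows contains the odd extension of every automorphism of every hemisphere. Any odd automorphism is such an extension followed by a *flip*, which sends $x\mapsto-x$ on a symmetric set and fixes its complement.

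To obtain flips, let $O$ be a quarter turn in a plane, and let $E$ be a small cap centred in that plane. Each of $E\cup OE$ and $E\cup(-OE)$ lies in a hemisphere. Consider the swaps $x\leftrightarrow Ox$ and $x\leftrightarrow-Ox$, for $x\in E$. Their odd extensions compose to the flip on $\pm E\cup\pm OE$. Conjugation gives all flips of small measure, and products give all flips. Thus odd flows generate a dense subgroup of the odd automorphisms.

Finally, let $\beta(r)/r$ in (9) tend to the indicator of an interval. It follows that $K$ contains any spherical automorphism, odd if $m$ is even, applied on a chosen shell. An element of $G_{\rm rad}$ or $G_{\rm odd}$ is a measurable family of such automorphisms indexed by the radius, and step families are dense in probability. □

### A.6 Proof of Theorem 2

**Part (a).** Apply Lemma 1 from time $T$, where the covariance is $S_T=I+O(\epsilon^2)$. The whitened marginal is a noised version of the whitened data, with state
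$$\epsilon S_T^{-1/2}(\operatorname{Cov}\nu)^{1/2}=O(\epsilon).$$
The whitened data match $\gamma$ below order $n$. By Prop. 2, for all $t\geq T$,
$$\|A_t^{-1}\Phi_t-S_T^{-1/2}\Phi_T\|_{L^2(\nu)}^2=O(\chi\epsilon^{2n}).$$
As $t\to\infty$, the matrices $A_t$ accumulate in $SO(q)$. Also $S_T^{-1/2}\Phi_T\to P$ in $L^2(\nu)$ as $\epsilon\to0$. So the distance from $P_{B^\epsilon}$ to the compact set $SO(q)P$ tends to zero, and $Z_\chi\subset SO(q)$.

If $\operatorname{Cov}\nu=I$ or $\chi\epsilon^4\to0$, apply Prop. 2 without whitening, with $m=n$ or $m=2$ respectively. It gives $P_{B^\epsilon}\to P$. The remaining assertion is Prop. 3 with $\Gamma_2=SO(q)$.

**Part (b).** Since $\Lambda_T\to0$, Theorem 1 gives $Z_\chi\subset G_{\rm rad}$ for every budget. If $\nu$ is symmetric, every $f_M$ is even and every encoder is odd. The lower inclusions follow from Props. 3 and 4 with $m=n$.

**Part (c).** The law $\nu$ is centred, asymmetric and determined by its moments. It therefore has a least odd order $n'\ge3$ with nonzero cumulant.

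*Step 1 (Reduction to one family of twists).* Let $Z_*$ be the intersection of the sets $Z_\infty$ over all centred laws that satisfy Assumption 1 and have this value of $n'$.

This closed set is a semigroup. Given $\varphi,\psi\in Z_*$, first approximate $\psi P$ by some $P_B$. Once $B$ has become isotropic, its marginal is $\rho_M$ with $M$ invertible. This is another law of the same class, so a later modification approximates $\varphi P_B$.

By Prop. 4, it suffices to show, for each such $\nu$, that $Z_\infty$ contains the twists with profiles $\tau\mathrm{He}_{n'-2}$. By closedness, we may take $\ell=u$, where the $n'$-th cumulant $\kappa$ of $u\cdot X_0$ is nonzero. Write $\mathrm{Tw}[\theta]$ for the twist with profile $\theta$ in a fixed orthonormal triple $u,a,b$.

*Step 2 (Twists at fixed amplitude).* Let $\mathcal R_\lambda$ be the closure in probability of all encoders of the ridge law $\rho_{\lambda uu^\top}$. Let $Q_\lambda$ be its standard encoder. The ridge law is non-Gaussian and satisfies Assumption 1. Part (b) therefore gives $G_{\rm odd}Q_\lambda\subset\mathcal R_\lambda$.

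Let $\eta\to0$ in (4), with $\lambda$ and the loop fixed. By Prop. 1(ii), any encoder preceded by a loop map of $dx=g_\lambda'(\ell\cdot x)\,d\ell$ lies in $\mathcal R_\lambda$.

Lift a tangent field $a(\ell)$ on $\mathbb S$ to $\hat a=(a,\;g_\lambda'(\ell\cdot x)a)$ on $\mathbb S\times\mathbb R^q$. Because $a\perp\ell$, the derivative of $\ell\cdot x$ along $\hat a$ is $a\cdot x$. Hence
$$[\hat a,\hat b]-\widehat{[a,b]}=\big(0,\;g_\lambda''(\ell\cdot x)J_{ab}\big).$$
Repeated small loops at $u$ thus converge to $\mathrm{Tw}[\sigma g_\lambda'']$, for any $\sigma\in\mathbb R$. This twist preserves the ridge law, so $\mathcal R_\lambda$ is stable under precomposition with it.

The map $Q_\lambda$ changes only the coordinate $u\cdot x$, by an increasing diffeomorphism $\psi_\lambda$. Put $\theta_\lambda=g_\lambda''\circ\psi_\lambda^{-1}$. Then
$$Q_\lambda\circ\mathrm{Tw}[\sigma g_\lambda'']=\mathrm{Tw}[\sigma\theta_\lambda]\circ Q_\lambda .$$
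Twists with even profiles belong to $G_{\rm odd}$, so we can cancel the even part of $\theta_\lambda$ exactly:
$$\mathrm{Tw}[\sigma\theta_\lambda^{\rm odd}]\circ Q_\lambda\in\mathcal R_\lambda\qquad\text{for every }\sigma. \tag{10}$$

*Step 3 (The odd part).* The map $\psi_\lambda$ is the flow of $dy/d\mu=g_\mu'(y)/\mu$ from $\mu=\lambda$ to $0$. It extends smoothly to negative $\lambda$, and reflection gives $\theta_{-\lambda}(y)=\theta_\lambda(-y)$. By (2), locally uniformly with all derivatives,
$$g_\lambda=O(\lambda^2),\qquad g_\lambda-g_{-\lambda}=\frac{2\kappa}{n'!}\lambda^{n'}\mathrm{He}_{n'}+O(\lambda^{n'+1}).$$
Consequently $\psi_\lambda=\mathrm{id}+O(\lambda^2)$ and $\psi_\lambda-\psi_{-\lambda}=O(\lambda^{n'})$. It follows that
$$\theta_\lambda^{\rm odd}=\tfrac12(\theta_\lambda-\theta_{-\lambda})=\frac{\kappa}{(n'-2)!}\lambda^{n'}\mathrm{He}_{n'-2}+O(\lambda^{n'+1}).$$
With $\sigma=\tau(n'-2)!/(\kappa\lambda^{n'})$, the map in (10) tends locally uniformly to $\mathrm{Tw}[\tau\mathrm{He}_{n'-2}]$.

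*Step 4 (Assembly).* Set $\lambda=e^{-1/2}\epsilon$. Choose a schedule whose ridge encoder is within $\epsilon$ of (10) in probability. Precede it by the preparation in Step 3 of App. A.4.

As the condition number of that preparation tends to infinity, the prepared law tends to the ridge law in total variation. The subsequent encoder also converges, by Prop. 1(ii). We can therefore make both errors at most $\epsilon$. The preparation moves points by $O(\epsilon)(1+|x|)$, uniformly in its condition number. The complete encoder thus tends in probability to $\mathrm{Tw}[\tau\mathrm{He}_{n'-2}]\circ P$. □

### A.7 Proof of Corollary 1

The fair Bernoulli shift on $\{\pm1\}^{\mathbb Z}$ is mixing and commutes with the global sign change. Identify the sequences whose zeroth entry is $1$ with a hemisphere by a measure isomorphism, and extend the identification oddly. This gives an odd mixing automorphism $\psi$ of $\mathbb S$.

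The maps $\varphi_j(r\Theta)=r\psi^j(\Theta)$ lie in $G_{\rm odd}\subset Z_\chi$. For $z\sim\gamma$, mixing gives $(z,\varphi_jz)\Rightarrow(r\Theta,r\Theta')$. Letting $j\to\infty$ sufficiently slowly as $\epsilon\to0$ proves the first claim.

For the second, weight this joint law by $(d\nu_k/d\nu)\circ P^{-1}$ in its first coordinate. That coordinate always has law $\gamma$. The weight can be approximated in $L^1(\gamma)$ by bounded continuous functions, so the weighted laws converge as well. The second marginal of the limit is the rotational average of $P_\#\nu_k$. □
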